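\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\mf}{\rho_{\mathrm{MF}}}

\title{Decay Ratio of Activity-Driven SIS Epidemics with\\ Large Activations and a Transition at $\sqrt n$ Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral bounds on the decay ratio of the activity-driven adaptive SIS and SIYS epidemics depend on the activity rate $a_i$ of a node and its number $m_i$ of links per activation only through the contact rate $a_im_i$. We ask whether the same is true of the epidemic. Assuming that the contact rates have bounded mean square and that the transition probabilities are nondegenerate, we bound the exact decay ratio from both sides, for arbitrary $m_i$, in terms of truncated mean-field matrices. The bounds determine the decay ratio as the population size $n$ grows, unless some $m_i$ or $m_im_j$ is of order $n$.

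When all nodes use the same $m$, the mean-field threshold is correct for $m\ll\sqrt n$. For $\sqrt n\ll m\ll n$, transmission from activated nodes and transmission to them no longer reinforce each other, and the stronger of the two alone sets the decay ratio. For identical non-adaptive nodes this doubles the epidemic threshold. Strictly between the two thresholds, the worst-case mean extinction time is $\exp(\Theta(n/m^2))$ up to a factor $O(\log n)$.
\end{abstract}

\section{Introduction}

A standard way to analyze the susceptible-infected-susceptible (SIS) epidemic on a network is to dominate its infection probabilities by a linear system. If that system has a stability margin, the epidemic ends in time logarithmic in the population size $n$ \cite{ganesh}. In a homogeneously mixing population the converse also holds, and above the threshold the epidemic lasts exponentially long \cite{andersson}.

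Activity-driven networks \cite{perra} carry this approach over to contacts that change in time. At each step, node $i$ is activated with probability $a_i$ and links to $m$ random nodes. For infection probability $\beta$ and recovery probability $\delta$, the mean-field threshold is
\begin{equation}\label{eq:perra}
\beta m\big(\av{a}+\sqrt{\av{a^2}}\big)=\delta ,
\end{equation}
where $\av{\cdot}$ is the average over nodes. Since the links are constantly redrawn, the mean-field description is often regarded as exact \cite{mancastroppa}. Ogura, Preciado and Masuda \cite{ogura} allowed infected nodes to activate less often and to refuse links (the A-SIS model), and proposed a spectral bound on the \emph{decay ratio} of the resulting Markov chain. Hota and Gupta \cite{hota} corrected that bound, added asymptomatic carriers (the A-SIYS model), and gave each node its own activation size $m_i$.

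Our question comes from this last feature. The bounds of \cite{hota} involve $a_i$ and $m_i$ only through $a_im_i$. They do not distinguish a person who meets one other person daily from a person who receives a thousand guests once in a thousand days. \emph{How large can activations be before the epidemic tells the two apart, and what is the decay ratio beyond that point?}

Group size has been studied in other regimes. Onaga, Gleeson and Masuda \cite{onaga} vary $m$ at a fixed contact rate. Their threshold moves because the epidemic runs in continuous time within each snapshot, and their calculation assumes at most one initially infected node per star. Saturation of transmission within a gathering appears in the SIR models of \cite{cortez,ball,papageorgiou}, where gatherings do not grow with the population and linearization still gives the threshold. Gonz\'alez Casanova, Kurt and T\'obi\'as \cite{gkt} show that simultaneous events can change a particle system without changing its mean. In the simulations of \cite{ogura}, the gap between the decay ratio and its bound widens with $m$. None of these works determines the decay ratio when activations grow with $n$.

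In this paper, we separate \emph{outward} transmission, from an activated node to the nodes it picks, from \emph{inward} transmission, in the opposite direction. These correspond to push and pull in rumor spreading \cite{karp}. Under a second moment bound on the contact rates and two nondegeneracy conditions, we show that outward transmission at size $k$ and inward transmission at size $\ell$ can act together only if $k\ell$ is at most of order $n$. Theorem \ref{thm:main} makes this precise through two-sided bounds on the decay ratio and the extinction time, valid for every $n$ (Section \ref{sec:siys}). The proofs use test functions in the standard Foster--Lyapunov manner \cite{meyn}.

We then specialize to the A-SIS model (Section \ref{sec:sis}). For $\sqrt n\ll m\ll n$, the threshold \eqref{eq:perra} becomes $\beta m\av{a}=\delta$. We also prove that the bound of \cite{ogura} can fail, as the simulations in \cite{hota} suggested. Section \ref{sec:examples} gives two examples, and Section \ref{sec:discussion} describes what remains open.

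\section{Activity-Driven Adaptive SIYS Epidemic with Large Activations}\label{sec:siys}

We use one definition for both models of \cite{hota}. The nodes are $1,\dots,n$, with $n\ge2$. Each node is susceptible or is in an infected state $\sigma\in\Sigma$, where $\Sigma=\{\X,\Y\}$ or $\Sigma=\{\X\}$.

\begin{definition}\label{def:model}
Let $a_i,\chi_{i\sigma},\pi_{i\sigma},\beta_\sigma\in[0,1]$ and $m_i\in\{1,\dots,n-1\}$. Let $P$ be a substochastic matrix on $\Sigma$ with no transition from $\Y$ to $\X$. One time step consists of the following independent choices.
\begin{enumerate}
\item Node $i$ is activated with probability $a_i$ if it is susceptible, and $\chi_{i\sigma}a_i$ if it is in state $\sigma$. If activated, it picks a uniformly random set $G_i$ of $m_i$ other nodes. Otherwise $G_i=\emptyset$.
\item A picked node $j$ accepts with probability $1$ if it is susceptible, and $\pi_{j\sigma}$ if it is in state $\sigma$. Accepted requests form undirected edges, at most one per pair, for this step only.
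\item An edge from a node in state $\sigma$ to a susceptible node transmits with probability $\beta_\sigma$. A susceptible node that receives a transmission moves to $\X$.
\item A node that began the step in state $\sigma$ moves to $\sigma'$ with probability $P_{\sigma\sigma'}$, and becomes susceptible with the remaining probability.
\end{enumerate}
\end{definition}

\begin{remark}
The A-SIYS model has $P_{\X\X}=(1-\delta_x)(1-\nu)$, $P_{\X\Y}=(1-\delta_x)\nu$, $P_{\Y\Y}=1-\delta_y$, $\chi_{i\X}=\pi_{i\X}=1$, $\chi_{i\Y}=\chi_i$ and $\pi_{i\Y}=\pi_i$. The A-SIS model has $\Sigma=\{\X\}$, $P_{\X\X}=1-\delta$, $\beta_\X=\beta$, $\chi_{i\X}=\chi_i$ and $\pi_{i\X}=\pi_i$.
\end{remark}

The \emph{decay ratio} $\alpha$ is the infimum of all $\gamma$ such that the expected number of infected nodes at time $t$ is $O(\gamma^t)$ from every initial configuration. Let $\tau$ be the extinction time and $\bar\tau$ the maximum of $\E\tau$ over initial configurations.

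Write $\av{f}=\frac1n\sum_if_i$ and $\bar m_i=m_i/(n-1)$. We normalize the contact rate as $w_i=na_i\bar m_i$, so that $a_im_i\le w_i\le2a_im_i$.

\begin{assumption}\label{ass}
For some $\kappa\in(0,1)$ and all $i$ and $\sigma$,
\[
\av{w^2}\le1/\kappa,\qquad \kappa\le P_{\sigma\sigma}\le1-\kappa,\qquad a_i\big(1-(1-\beta_\sigma)^{m_i}\big)\le1-\kappa .
\]
\end{assumption}

The first condition is the one that keeps the critical value of $\beta/\delta$ in \eqref{eq:perra} away from zero. The last holds, for instance, if $a_i\le1-\kappa$ for all $i$. The factors $\chi_{i\sigma}$ and $\pi_{i\sigma}$ may vanish, so strict isolation is allowed.

\subsection{Truncated Mean-Field Approximation}

The following heuristic motivates our construction. Suppose that about $K$ nodes are infected. Activations of size $m$ by infected nodes occur about $K/m$ times per step, so they contribute steadily only if $m\lesssim K$. A susceptible node that picks $m$ others meets about $mK/n$ infected nodes, but it can be infected only once. Inward transmission is therefore linear in $K$ only if $m\lesssim n/K$. Whatever $K$ is, the two cutoffs have product $n$.

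Put $b_{j\sigma}=\beta_\sigma\chi_{j\sigma}$, $p_{j\sigma}=\beta_\sigma\pi_{j\sigma}$ and $w^{(k)}_i=w_i\mathbf 1\{m_i\le k\}$. For a vector $v=(v_{j\sigma})$ we always write $u_i=v_{i\X}$ and $(Pv)_{j\sigma}=\sum_{\sigma'}P_{\sigma\sigma'}v_{j\sigma'}$. For real $k,\ell\ge1$, define the nonnegative matrix $M_{k,\ell}$ by
\begin{equation}\label{eq:M}
(M_{k,\ell}v)_{j\sigma}=(Pv)_{j\sigma}+b_{j\sigma}w^{(k)}_j\av{u}+p_{j\sigma}\av{w^{(\ell)}u}.
\end{equation}
It keeps outward transmission up to size $k$ and inward transmission up to size $\ell$. Its spectral radius $\rho(k,\ell)$ is nondecreasing in $k$ and $\ell$. Define
\[
r(N)=\max\{\rho(k,\ell):\ k,\ell\ge1,\ k\ell\le N\},\qquad N\ge1 .
\]
For $N\ge\max_im_i^2$, this is the untruncated mean-field value $\mf=\rho(n,n)$.

Let $\rho^*$ denote the spectral bound of \cite[Theorems 2 and 3]{hota}. It is the spectral radius of a nonnegative matrix obtained from $M_{n,n}^\top$ by removing self-contacts and counting a mutual choice only once. Thus $\alpha\le\rho^*\le\mf$. Our main result says that $\alpha$ is governed by the values of $r$ at $N$ of order $n$.

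\begin{theorem}\label{thm:main}
For all $\kappa,\eps\in(0,1)$ there are $c,C>0$, depending only on $\kappa$ and $\eps$, such that the following holds. For every model of Definition \ref{def:model} that satisfies Assumption \ref{ass}, and every $N\ge1$,
\begin{equation}\label{eq:main}
\min\big\{r(N)-\eps,\ 1-e^{-cn/N}\big\}\ \le\ \alpha\ \le\ \max\big\{r(N)+\eps,\ 1-e^{-Cn/N}\big\}.
\end{equation}
Furthermore, $\bar\tau\ge e^{cn/N}$ if $r(N)\ge1+\eps$, and $\bar\tau\le Ce^{Cn/N}\log n$ if $r(N)\le1-\eps$.
\end{theorem}

The next three subsections contain the proof. We may assume $\eps\le\kappa/2$, and we write $\omega=n/N$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\eps$ and may change from line to line. They do not depend on the auxiliary parameters $\eta,\theta,\Lambda,L$ until these have been fixed.

\subsection{State Evolution and Node Weights}

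Let $Q$ be the transition matrix of the chain restricted to configurations with an infected node. The expected number of infected nodes lies between $\Pb(\tau>t)$ and $n\Pb(\tau>t)$, so $\alpha$ is the spectral radius of $Q$. We use two standard facts about nonnegative matrices \cite{horn}:
\begin{equation}\label{eq:cw}
F>0,\ QF\le\mu F\ \Longrightarrow\ \alpha\le\mu;\qquad\quad
F\ge0,\ F\ne0,\ Q^TF\ge\mu F\ \Longrightarrow\ \alpha^T\ge\mu .
\end{equation}
Here $T$ is any positive integer. A single node may keep its state, so $\alpha\ge\rho_0:=\max_\sigma P_{\sigma\sigma}\ge\kappa$. Starting from a configuration that maximizes a Perron vector of $Q$ gives $\Pb(\tau>t)\ge\alpha^t$. Hence $\bar\tau\ge1/(1-\alpha)$.

Consider a configuration with infected set $I$. For $j\in I$, we write $\beta_j,b_j,p_j,v_j$ for the values at the current state of $j$. For $i\notin I$ and $A\subseteq I$, let
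\[
q_i(A)=1-\E\prod_{j\in G_i\cap A}(1-p_j),\qquad q_i=q_i(I).
\]
Given $(G_j)_{j\in I}$, the susceptible nodes are infected independently of one another and of the transitions of the nodes in $I$. With $A_i=\{j\in I:i\in G_j\}$, node $i$ escapes infection with probability
\begin{equation}\label{eq:escape}
e_i=\big(1-q_i(I\setminus A_i)\big)\prod_{j\in A_i}(1-\beta_j).
\end{equation}

Put $h_i=1+w_i$, so that $\av{h^2}\le4/\kappa$. We measure a configuration by
\[
H=\sum_{j\in I}h_j\qquad\text{and}\qquad V=\sum_{j\in I}v_j,
\]
with weights $v$ given by the next lemma. A prime denotes the value after one step, and $u(A)=\sum_{i\in A}u_i$. We write $Z_0$ for the contribution of the nodes of $I$ to $V'$. It is a sum of independent terms, and $\E Z_0=\sum_{j\in I}(Pv)_j$.

\begin{lemma}\label{lem:weights}
Let $k,\ell\ge1$, $M=M_{k,\ell}$ and $\rho=\rho(k,\ell)$. Then $\rho_0\le\rho\le\bar\rho:=1+4/\kappa$, and the following hold.
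\begin{enumerate}
\item[(a)] There is a vector $v$ with $ch_j\le v_{j\sigma}\le Ch_j$ and $Mv\le(\rho+\eps)v$.
\item[(b)] Suppose $\rho\ge\rho_0+2\eps$. There are $U_1,U_2\in\{0\}\cup[c,1]$, not both zero, and a vector $v$ with $0\le v_{j\sigma}\le C(1+w_j^{(k)})$, such that
\begin{equation}\label{eq:sub}
(\rho-\eps)v_{j\sigma}=(Pv)_{j\sigma}+b_{j\sigma}w_j^{(k)}U_1+p_{j\sigma}U_2 .
\end{equation}
Moreover, $\av{u}\ge U_1+c$ if $U_1>0$, and $\av{w^{(\ell)}u}\ge U_2+c$ if $U_2>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $h$ as a vector that is constant in $\sigma$. The bounds on $\rho$ follow from $M\ge P$ and $Mh\le(1+\av{h^2})h$.

Write $M=P+\Phi\Psi$, where $\Psi v=(\av{u},\av{w^{(\ell)}u})$ and $\Phi U=bw^{(k)}U_1+pU_2$. For $\gamma>\rho_0$, consider the nonnegative $2\times2$ matrix
\[
R_\gamma=\Psi(\gamma-P)^{-1}\Phi=\sum_{t\ge0}\gamma^{-t-1}\Psi P^t\Phi .
\]
The matrix $\gamma R_\gamma$ is nonincreasing in $\gamma$. Also, $\gamma$ is an eigenvalue of $M$ exactly when $1$ is an eigenvalue of $R_\gamma$. Since $P$ is triangular of size at most two, the entries of $(\gamma-P)^{-1}$ and of $R_\gamma$ are at most $C$ for $\gamma\ge\rho_0+\eps/2$.

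(a) The Perron root of $R_\gamma$ is continuous in $\gamma$, tends to $0$ at infinity, and differs from $1$ for $\gamma>\rho$. It is therefore below $1$ at $\rho+\eps/2$. At $\gamma=\rho+\eps$ it is then at most $(\rho+\eps/2)/(\rho+\eps)\le1-c$. By Cramer's rule, $(1-R_\gamma)^{-1}$ has entries at most $C$. Set $v=(\gamma-M)^{-1}h$, so that $v\ge h/\gamma$ and $Mv\le\gamma v$. From $v=(\gamma-P)^{-1}(h+\Phi\Psi v)$ we get $\Psi v=(1-R_\gamma)^{-1}\Psi(\gamma-P)^{-1}h$. This vector has entries at most $C$, and so $v\le Ch$.

(b) Let $v^*\ge0$ be a Perron vector of $M$. Since $\rho>\rho_0$, the vector $U^*=\Psi v^*$ is nonzero and satisfies $R_\rho U^*=U^*$. Scale it so that its larger coordinate is $1$. For $\gamma=\rho-\eps$ and $c_1=\eps/\bar\rho$, we have $R_\gamma U^*\ge(1+c_1)U^*$. Let $C_1\ge1$ be a constant bounding the entries of $R_\gamma$. Form $U$ from $U^*$ by setting the smaller coordinate to zero if it is below $c_1/(2C_1)$. In either case, $R_\gamma U$ exceeds $U$ by at least $c_1^2/(2C_1)$ in every coordinate where $U$ is positive. Take $v=(\gamma-P)^{-1}\Phi U$, for which $\Psi v=R_\gamma U$.
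\end{proof}

\subsection{Upper Bound on the Decay Ratio}

For a constant $\lambda\ge1$ chosen below, let
\[
g_k(x)=k\big(1-e^{-\lambda x/k}\big),\qquad
J_\ell(H)=\frac1n\sum_{i:\,m_i>\ell}h_i^2\min\Big\{H,\frac n{m_i}\Big\}\le C\min\Big\{H,\frac n\ell\Big\}.
\]
The function $g_k$ discounts outward transmission above size $k$. The term $J_\ell$ bounds inward transmission above size $\ell$.

\begin{lemma}\label{lem:up}
There is a constant $\lambda$ such that, for all $k,\ell\ge1$, the weights of Lemma \ref{lem:weights}(a) satisfy
\[
\E g_k(V')\le g_k\big((\rho(k,\ell)+2\eps)V+CJ_\ell(H)\big)
\]
in every configuration. In particular, $\E g_k(V')\le C\min\{k,H\}$. If $k=1$, the term $CJ_\ell(H)$ can be omitted.
\end{lemma}

\begin{proof}
For $j\in I$, form $O_j$ by keeping each element of $G_j$ independently with probability $\beta_j$. Independently, let $O_*$ contain each $i\notin I$ with probability $q_i$, independently over $i$. By \eqref{eq:escape}, $e_i\ge(1-q_i)\prod_{j\in A_i}(1-\beta_j)$. Hence $V'$ is stochastically dominated by the sum of independent variables
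\[
\widetilde V=Z_0+\sum_{j\in I}u(O_j)+u(O_*).
\]
Assumption \ref{ass}, the union bound and $a_i\le w_i/m_i$ give
\[
\Pb(O_j\ne\emptyset)\le\min\Big\{1-\kappa,\frac{w_j}{m_j}\Big\},\qquad
q_i\le\min\Big\{1-\kappa,\ \frac{w_i}{m_i},\ \frac{w_i}n\sum_{j\in I}p_j\Big\}.
\]
Let $\mathcal E$ be the event that $O_j=\emptyset$ for all $j\in I$ with $m_j>k$. Since $1-x\ge e^{-x/\kappa}$ on $[0,1-\kappa]$, we have $\Pb(\mathcal E)\ge e^{-CH/k}$. Also $\E u(O_j)\le b_jw_j\av{u}$ and $\sum_{j\in I}p_j\le H$. Therefore
\[
\E[\widetilde V\mid\mathcal E]\le\sum_{j\in I}(M_{k,\ell}v)_j+CJ_\ell(H)\le(\rho(k,\ell)+\eps)V+CJ_\ell(H).
\]
By Jensen's inequality,
\[
\E e^{-\lambda V'/k}\ge\exp\Big(-\frac\lambda k\Big[\frac{CH}\lambda+\E[\widetilde V\mid\mathcal E]\Big]\Big).
\]
As $V\ge cH$, we can choose $\lambda$ so that $CH/\lambda\le\eps V$. This proves the first claim, and the second follows from $g_k(x)\le\min\{k,\lambda x\}$.

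For $k=1$, use instead the event that $O_*$ and all the $O_j$ are empty. It has probability at least $e^{-CH}$, and on it $\widetilde V=Z_0$.
\end{proof}

We combine these test functions in two ways. The first produces a fractional moment of $H$ in which the node weights change with the scale.

\begin{proposition}\label{prop:up1}
There is a constant $L$ such that $\alpha\le r(N)+5\eps$ whenever $N\ge Ln$.
\end{proposition}

\begin{proof}
Take $L\ge1$ and write $r=r(N)$. For $k\in\{1,2,4,\dots\}$, put $\ell=\max\{1,N/k\}$, and let $V_k$ use the weights of Lemma \ref{lem:weights}(a) for $(k,\ell)$. We have $\rho(k,\ell)\le r$; for $k>N$ this holds because $N\ge n$ gives $M_{k,1}=M_{N,1}$. Also $J_\ell(H)\le Ck/L$.

For $\theta\in(0,1/2]$, define $F=\sum_kk^{-\theta}g_k(V_k)$, where the sum is over powers of two. Fix a configuration with $I\ne\emptyset$, so that $H\ge1$. The terms with $k\ge H$ show that
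\begin{equation}\label{eq:Flow}
F\ge c\,\theta^{-1}H^{1-\theta}.
\end{equation}

Suppose $\Lambda H\le k\le LH/\Lambda$. Then $J_\ell(H)\le CV_k/\Lambda$ and $\lambda V_k/k\le C/\Lambda$. For a large enough constant $\Lambda\ge1$, Lemma \ref{lem:up} gives
\[
\E g_k(V_k')\le(r+3\eps)\lambda V_k\le(r+4\eps)g_k(V_k).
\]
For all other $k$ we use $\E g_k(V_k')\le C\min\{k,H\}$. Their total contribution to $\E F'$ is at most
\[
C\sum_{k<\Lambda H}k^{1-\theta}+CH\sum_{k>LH/\Lambda}k^{-\theta}\le CH^{1-\theta}\big(\Lambda+\theta^{-1}(\Lambda/L)^\theta\big).
\]
By \eqref{eq:Flow}, this is at most $C(\Lambda\theta+(\Lambda/L)^\theta)F$. Choosing first $\theta$ small and then $L$ large makes it at most $\eps F$. Now apply \eqref{eq:cw}.
\end{proof}

\begin{proposition}\label{prop:up2}
If $r(N)\le1-4\eps$, then $\alpha\le1-e^{-C(1+\omega)}$ and $\bar\tau\le e^{C(1+\omega)}\log n$.
\end{proposition}

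\begin{proof}
Let $\eta>0$. Choose $1=\ell_0<\dots<\ell_D=N$, with $D=0$ if $N=1$, such that
\[
\frac1n\sum_{i:\ \ell_d<m_i<\ell_{d+1}}h_i^2\le\eta\qquad(0\le d<D).
\]
Taking each $\ell_{d+1}$ as large as possible gives $D\le1+\av{h^2}/\eta$. Put $k_d=N/\ell_d$. Let $V_d$ use the weights of Lemma \ref{lem:weights}(a) for $(k_d,\ell_d)$, and let $F_d=g_{k_d}(V_d)$. Define the levels $H_d=\Lambda n/\ell_d$ for $d\le D$, and $H_{D+1}=0$. We take $\Lambda\ge4/\kappa$, so that $H\le H_0$ always.

If $d<D$ and $H>H_{d+1}$, then
\[
J_{\ell_d}(H)\le\eta H+Cn/\ell_{d+1}\le(\eta+C/\Lambda)H .
\]
Fix $\eta$ small and $\Lambda$ large. Lemma \ref{lem:up} then gives $\E F_d'\le g_{k_d}((1-\eps)V_d)$ whenever $H>H_{d+1}$. This also holds for $d=D$, because $k_D=1$. By concavity,
\[
\E F_d'-F_d\le-\eps\lambda V_d\,e^{-\lambda V_d/k_d}\qquad\text{if }H>H_{d+1}.
\]
Note that $H_d/k_d=\Lambda\omega$. Hence, with $\zeta=e^{-C(1+\omega)}$ and a constant $C_1\ge1$,
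\[
\E F_d'-F_d\le
\begin{cases}
0,&H>H_d,\\
-\zeta H,&H_{d+1}<H\le H_d,\\
C_1H,&H\le H_{d+1}.
\end{cases}
\]

Let $B=4C_1/\zeta$ and $F=\sum_{d=0}^DB^dF_d$. Every configuration with $I\ne\emptyset$ satisfies $H_{d+1}<H\le H_d$ for exactly one $d$. For this $d$,
\[
\E F'-F\le-\zeta B^dH+C_1H\sum_{d'<d}B^{d'}\le-\tfrac12\zeta B^dH\le-\tfrac12\zeta H .
\]
Since $D\le C$, we have $c\le F\le e^{C(1+\omega)}H$. Thus $QF\le(1-\zeta_1)F$ with $\zeta_1=e^{-C(1+\omega)}$, and \eqref{eq:cw} gives the bound on $\alpha$. Markov's inequality gives
\[
\Pb(\tau>t)\le\min\big\{1,\ ne^{C(1+\omega)}(1-\zeta_1)^t\big\}.
\]
Summing over $t$ gives the bound on $\bar\tau$.
\end{proof}

\subsection{Lower Bound on the Decay Ratio}

Choose $k,\ell\ge1$ with $k\ell=N$ and $\rho:=\rho(k,\ell)=r(N)$. In the next lemma and proposition we suppose $\rho\ge\rho_0+2\eps$ and put $\gamma=\rho-2\eps$. We use the weights of Lemma \ref{lem:weights}(b), which satisfy $v_{j\sigma}\le Ck$ and $\av{u^2}\le C$.

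Nodes that are already infected cannot be infected again. We measure the resulting loss by
\[
\Delta(A)=\frac1n\sum_{i\in A}u_i\big(1+w_i^{(\ell)}\big).
\]
For every set $A$ and node $i$,
\begin{equation}\label{eq:Delta}
\Delta(A)\le C,\qquad\Delta(A)\le\frac{3\ell}n\,u(A),\qquad\Delta(\{i\})\le\frac C\omega .
\end{equation}

\begin{lemma}\label{lem:low}
For every sufficiently small constant $\eta>0$, the following hold when $\omega\ge1/\eta$ and $0<s\le\eta/k$.
\begin{enumerate}
\item[(a)] In every configuration, $\E e^{-sV'}\le e^{-s\kappa V/2}$.
\item[(b)] If $V\le\eta n/\ell$ and $\Delta(I)\le4\eta$, then $\E[e^{-sV'};\,V'\le\eta n/\ell]\le e^{-s\gamma V}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Z\ge0$ we have
\begin{equation}\label{eq:lap}
\E e^{-sZ}\le\exp(-s\E Z+s^2\E Z^2).
\end{equation}
If $Z$ is a sum of independent terms in $[0,Ck]$, applying this to each term gives
\begin{equation}\label{eq:lap2}
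\E e^{-sZ}\le\exp\big(-s(1-C\eta)\E Z\big).
\end{equation}
Part (a) follows by taking $Z=Z_0$, since $\E Z_0\ge\kappa V$.

For (b), we first separate the two directions of transmission. Let $\Pi=\sum_{j\in I}p_j$. Suppose that $U_2>0$, and consider $i\notin I$ with $m_i\le\ell$. By \eqref{eq:sub}, $\Pi\le CV\le C\eta n/\ell$, so $\bar m_i\Pi\le C\eta$. An activated node $i$ picks two given nodes with probability at most $\bar m_i^2$. The Bonferroni inequalities therefore give
\begin{equation}\label{eq:bonf}
(1-C\eta)\frac{w_i\Pi}n\le q_i\le\frac{w_i\Pi}n\le\frac12 .
\end{equation}
Since $w_i/n\le2\ell/n\le2\eta$, we also have $q_i-q_i(I\setminus A_i)\le2\eta\sum_{j\in A_i}\beta_j$. Thus
\[
1-q_i(I\setminus A_i)\le(1-q_i)\prod_{j\in A_i}(1+4\eta\beta_j).
\]
Set $\tilde q_i=q_i$ if $U_2>0$ and $m_i\le\ell$, and $\tilde q_i=0$ otherwise. By \eqref{eq:escape}, every susceptible node satisfies
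\[
e_i\le(1-\tilde q_i)\prod_{j\in A_i}\big(1-(1-4\eta)\beta_j\big).
\]

Define independent sets $O_j$ and $O_*$ as in Lemma \ref{lem:up}, now with probabilities $(1-4\eta)\beta_j$ and $\tilde q_i$. They are independent of $Z_0$, and we can couple them with the epidemic so that every susceptible node in their union becomes infected. Discard the $O_j$ with $m_j>k$, and discard all the $O_j$ if $U_1=0$.

Reveal the remaining $O_j$ one at a time, and then $O_*$. When a set $O$ is revealed, let $A$ be the union of $I$ and the earlier sets, and let $Z=u(O\setminus A)$. Then $V'$ is at least $Z_0$ plus the sum of these increments. On the event $V'\le\eta n/\ell$, \eqref{eq:Delta} shows that $\Delta(A)\le7\eta$ at every stage.

Condition on any past with $\Delta(A)\le7\eta$. For $O=O_j$, the Cauchy--Schwarz inequality and $|O_j|\le k$ give the second of the bounds
\[
\E Z\ge(1-4\eta)b_jw_j(\av{u}-7\eta),\qquad
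\E Z^2\le k\,\E\sum_{i\in O_j}u_i^2\le kb_jw_j\av{u^2}.
\]
By \eqref{eq:lap} and $\av{u}\ge U_1+c$, we get $\E e^{-sZ}\le e^{-sb_jw_jU_1}$ for small $\eta$. For $O=O_*$ and $U_2>0$, \eqref{eq:bonf} gives
\[
\E Z\ge(1-C\eta)\,\Pi\,(\av{w^{(\ell)}u}-7\eta).
\]
Then \eqref{eq:lap2} gives $\E e^{-sZ}\le e^{-s\Pi U_2}$ for small $\eta$. This bound is trivial if $U_2=0$.

Successive conditioning and \eqref{eq:sub} now yield
\[
\E[e^{-sV'};\,V'\le\eta n/\ell]\le\exp\Big(-s\sum_{j\in I}\big[(1-C\eta)(Pv)_j+b_jw_j^{(k)}U_1+p_jU_2\big]\Big)\le e^{-s(1-C\eta)(\rho-\eps)V}.
\]
For small $\eta$, this is at most $e^{-s\gamma V}$.
\end{proof}

A small value of $V$ need not make $\Delta(I)$ small, because isolated nodes may have weight zero. We therefore wait for the initial infections to clear before applying part (b).

\begin{proposition}\label{prop:low}
Fix $\eta$ as in Lemma \ref{lem:low}. If $\omega\ge1/\eta$, then $\alpha\ge\min\{1,\rho-3\eps\}-Ce^{-c\omega}$.
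\end{proposition}

\begin{proof}
Start from any configuration, and let $I_t$ and $V_t$ be the values at time $t$. Let $I^*$ be the set of nodes that are infected at all times $0,\dots,T_0$. The row sums of $P^t$ are at most $(t+1)(1-\kappa)^{t-1}$, so we can choose a constant $T_0$ with $\E\Delta(I^*)\le\eta/2$. By \eqref{eq:Delta}, $\Delta(I^*)$ is a sum of independent terms in $[0,C/\omega]$. The Chernoff bound shows that $\mathcal E=\{\Delta(I^*)\le\eta\}$ satisfies $\Pb(\mathcal E^c)\le e^{-c\omega}$.

Since $\kappa\le\gamma\le\bar\rho$, we can choose a constant $T>T_0$ such that $\Gamma=\gamma^{T-T_0}$ satisfies $\Gamma\kappa^{T_0}/2\ge(\gamma-\eps)^T$. Put
\[
s=\frac\eta{k\bar\rho^{\,T}},\qquad g(x)=1-e^{-sx},\qquad K=\frac{\eta n}{\ell T},\qquad\mathcal L_t=\{V_0,\dots,V_t\le K\}.
\]
With this $s$, every use of Lemma \ref{lem:low} below has an exponent at most $\eta/k$.

For $T_0\le t\le T$, each node of $I_t$ either belongs to $I^*$ or entered state $\X$ at one of the times $1,\dots,t$. On $\mathcal E\cap\mathcal L_t$, \eqref{eq:Delta} thus gives $\Delta(I_t)\le\eta+3\ell TK/n=4\eta$. Apply Lemma \ref{lem:low}(b) at times $T-1,\dots,T_0$. On $\mathcal E$, the conditional expectation of $e^{-sV_T}\mathbf 1_{\mathcal L_T}$ given the history up to $T_0$ is then at most $e^{-s\Gamma V_{T_0}}$. Hence
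\begin{equation}\label{eq:xi}
\xi:=1-\E[e^{-sV_T};\mathcal L_T]\ge\E[g(\Gamma V_{T_0});\mathcal E].
\end{equation}

Let $V^*$ be the total weight of the initially infected nodes that keep their state up to time $T_0$. Then $V^*\le\min\{V_0,V_{T_0}\}$ and $\E V^*\ge\kappa^{T_0}V_0$. By \eqref{eq:lap2}, $\E g(\Gamma V^*)\ge g(\Gamma\kappa^{T_0}V_0/2)$. Concavity gives $\min\{1,y\}g(x)\le g(yx)\le\max\{1,y\}g(x)$ for $x,y\ge0$. With $\mu=\min\{1,\gamma-\eps\}$, it follows from \eqref{eq:xi} that
\[
\xi\ge\E g(\Gamma V^*)-g(\Gamma V_0)\Pb(\mathcal E^c)\ge(\mu^T-Ce^{-c\omega})g(V_0).
\]

On the complement of $\mathcal L_T$, apply Lemma \ref{lem:low}(a) from the first time at which $V_t>K$. This gives
\[
\E[e^{-sV_T};\mathcal L_T^c]\le e^{-s(\kappa/2)^TK}\,\Pb(\mathcal L_T^c)\le e^{-c\omega}\xi,
\]
because $sK\ge c\omega$ and $\Pb(\mathcal L_T^c)\le\xi$. Consequently,
\[
\E g(V_T)\ge(1-e^{-c\omega})\xi\ge(\mu^T-Ce^{-c\omega})g(V_0).
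\]
The function $g(V)$ vanishes at the disease-free configuration and is not identically zero. By \eqref{eq:cw}, $\alpha^T\ge\mu^T-Ce^{-c\omega}$. If $\alpha<\mu$, then $\mu^T-\alpha^T\ge\mu^{T-1}(\mu-\alpha)$. Since $\mu\ge\kappa/2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove the theorem with $5\eps$ in place of $\eps$.

The upper bound in \eqref{eq:main} is trivial if $r(N)+5\eps\ge1$. Otherwise, it follows from Proposition \ref{prop:up1} if $\omega\le1/L$. If $\omega>1/L$, it follows from Proposition \ref{prop:up2}, since $1+\omega\le(1+L)\omega$.

The lower bound follows from $\alpha\ge\rho_0$ if $r(N)<\rho_0+2\eps$. Otherwise, choose a constant $\omega_0\ge1/\eta$ such that the error $Ce^{-c\omega}$ in Proposition \ref{prop:low} is at most $\min\{\eps,e^{-c\omega/2}\}$ for $\omega\ge\omega_0$. For these $\omega$ we get $\alpha\ge\min\{r(N)-4\eps,1-e^{-c\omega/2}\}$. For $\omega<\omega_0$, we have $\alpha\ge\kappa\ge1-e^{-\kappa\omega/\omega_0}$.

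The bounds on $\bar\tau$ follow from $\bar\tau\ge1/(1-\alpha)$ and from Proposition \ref{prop:up2}.
\end{proof}

\subsection{Large Populations}

From now on, limits refer to sequences of models with $n\to\infty$ that satisfy Assumption \ref{ass} with a fixed $\kappa$. We write $x\ll y$ for $x/y\to0$.

\begin{corollary}\label{cor:limit}
Suppose there is a sequence $L_n\to\infty$ such that no $m_i$ and no product $m_im_j$ (including $i=j$) lies in $[n/L_n,nL_n]$. Then
\[
\alpha=\min\{1,r(n)\}+o(1).
\]
In particular, if $\max_im_i\ll\sqrt n$, then $\alpha=\min\{1,\rho^*\}+o(1)=\min\{1,\mf\}+o(1)$.
\end{corollary}

\begin{proof}
We may take $L_n<n$. The maximum defining $r$ is attained with $k,\ell\in\{1,m_1,\dots,m_n\}$, so $r$ is constant on $[n/L_n,nL_n]$. Use the lower bound in \eqref{eq:main} at $N=n/L_n$ and the upper bound at $N=nL_n$. Let $n\to\infty$ and then $\eps\to0$. For the last claim, note that $r(n)=\mf$ and $\alpha\le\rho^*\le\mf$.
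\end{proof}

Now let all nodes have the same activation size $m\ge2$. The spectral radii for outward transmission alone and inward transmission alone are $\rho(m,1)$ and $\rho(1,m)$. Let $\rho_1$ be the larger of the two.

\begin{corollary}\label{cor:common}
Let $m_i=m\ge2$ for all $i$. If $m\gg\sqrt n$, then $\alpha\le\rho_1+o(1)$. If also $m\ll n$, then
\[
\alpha=\min\{1,\rho_1\}+o(1).
\]
Moreover, for every $n$ and $m$, with constants depending only on $\kappa$ and $\eps$,
\begin{align*}
e^{cn/m^2}&\le\bar\tau\le Ce^{Cn/m^2}\log n&&\text{if }\rho_1\le1-\eps\text{ and }\mf\ge1+\eps,\\
e^{cn/m}&\le\bar\tau\le Ce^{Cn/m}\log n&&\text{if }\rho_1\ge1+\eps .
\end{align*}
\end{corollary}

\begin{proof}
The function $r$ equals $\rho_0\le1-\kappa$ on $[1,m)$, equals $\rho_1$ on $[m,m^2)$, and equals $\mf$ on $[m^2,\infty)$. Apply Theorem \ref{thm:main} at $N=m/2$, $m$, $m^2/2$ and $m^2$.
\end{proof}

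Thus an epidemic that needs both directions of transmission persists like one in a population of size $n/m^2$. Once $m$ is of order $\sqrt n$ or larger, it ends in mean time $O(\log n)$, although its mean-field system is unstable.

\section{Activity-Driven A-SIS Epidemic Model and the Bound of \cite{ogura}}\label{sec:sis}

For the A-SIS model, the nonzero eigenvalues of $\Phi\Psi$ are those of $\Psi\Phi$. Hence
\begin{equation}\label{eq:2x2}
\rho(k,\ell)=1-\delta+\beta\,\operatorname{spr}
\begin{pmatrix}\av{\chi w^{(k)}}&\av{\pi}\\ \av{\chi w^{(k)}w^{(\ell)}}&\av{\pi w^{(\ell)}}\end{pmatrix},
\end{equation}
where $\operatorname{spr}$ is the spectral radius. Define
\[
f(x)=1-\delta+\frac\beta2\Big(\av{\chi w}+\av{\pi w}+\sqrt{(\av{\chi w}-\av{\pi w})^2+4x}\Big).
\]
Then $\mf=f(\av{\pi}\av{\chi w^2})$, and $\rho_1=f(0)$ for a common activation size.

Theorem 3.3 of \cite{ogura} asserts, for a common activation size, that $\alpha\le\rho_p$. Here $\rho_p$ is the spectral radius of the matrix with entries
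\[
(1-\delta)\mathbf 1\{i=j\}+\beta\big[1-(1-\pi_iw_i/n)(1-\chi_jw_j/n)\big].
\]
The closed form given there reads $\rho_p=f(\av{\pi\chi w^2})+o(1)$ in our notation. Hota and Gupta \cite{hota} observed that $\pi_i$ should be $\pi_j$ in this matrix. The three quantities $\mf$, $\rho_p$ and $\rho_1$ thus differ asymptotically only in the argument of $f$.

\begin{corollary}\label{cor:sis}
Consider the A-SIS model with a common $m$ and fixed $\beta,\delta>0$, under Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] Suppose $m\ll\sqrt n$, $\limsup\rho_p<1$ and $\liminf(\av{\pi}\av{\chi w^2}-\av{\pi\chi w^2})>0$. Then $\liminf(\alpha-\rho_p)>0$.
\item[(b)] If $m\gg\sqrt n$, then $\alpha\le\rho_p+o(1)$. If also $m\ll n$, then
\begin{equation}\label{eq:max}
\alpha=\min\big\{1,\ 1-\delta+\beta\max\{\av{\chi w},\av{\pi w}\}\big\}+o(1).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
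All the averages involved are bounded. The hypotheses of (a) therefore give $\liminf(\min\{1,\mf\}-\rho_p)>0$, and Corollary \ref{cor:limit} applies. Part (b) follows from Corollary \ref{cor:common}, because $f$ is increasing.
\end{proof}

\begin{remark}
Without adaptation, $\chi_i=\pi_i=1$, and \eqref{eq:max} places the threshold at $\beta m\av{a}=\delta$. The second moment in \eqref{eq:perra} has disappeared, and the critical value of $\beta$ is larger by the factor $1+\sqrt{\av{a^2}}/\av{a}\ge2$. Formula \eqref{eq:max} also bears on containment. For $\sqrt n\ll m\ll n$, lowering the adaptation factors while all acceptance rates stay at $1$ has no asymptotic effect on $\alpha$. The same is true with the two roles exchanged.
\end{remark}

\section{Examples}\label{sec:examples}

The values below are limits computed from the formulas above.

\begin{example}
We use the contact rates of \cite[Example 2]{hota} in a growing population. Let $\beta=0.2$ and $\delta=0.15$. Four fifths of the nodes have $(a_im,\chi_i,\pi_i)=(0.5,0.05,0.98)$, and the others have $(3,0.7,0.03)$. In the limit,
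\[
\av{\chi w}=0.44,\quad\av{\pi w}=0.41,\quad\av{\pi}=0.79,\quad\av{\chi w^2}=1.27,\quad\av{\pi\chi w^2}=0.0476 .
\]
Thus $\mf\approx1.135$, $\rho_p\approx0.979$ and $\rho_1=0.938$, whatever the value of $m\ge5$.

For $m=5$, as in \cite{hota}, Corollary \ref{cor:common} gives $\bar\tau=e^{\Theta(n)}$, even though $\rho_p<1$. For $m=\lceil n^{1/3}\rceil$, it gives $\bar\tau=e^{\Theta(n^{1/3})}$. For $m=\lceil n^{2/3}\rceil$, it gives $\bar\tau=O(\log n)$ and $\alpha\to0.938$. The mean-field matrix is the same in all three cases.
\end{example}

\begin{example}
Consider the A-SIS model with $\chi_i=\pi_i=1$ and $a_im_i=1$ for all $i$. Half of the nodes have $m_i=\lceil n^x\rceil$ and half have $m_i=\lceil n^y\rceil$, where $0<x<y<1$. By Corollary \ref{cor:limit} and \eqref{eq:2x2}, $\alpha\to\min\{1,1-\delta+\beta R\}$, where
\[
R=\begin{cases}
2,&y<1/2,\\
3/2,&y>1/2\text{ and }x+y<1,\\
(1+\sqrt2)/2,&x<1/2\text{ and }x+y>1,\\
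1,&x>1/2 .
\end{cases}
\]
The mean-field approximation gives $R=2$ throughout. The transition at $x+y=1$ shows that no single cutoff on activation sizes describes the limit: the effect of one group depends on the activation size of the other.
\end{example}

\section{Discussion and Conclusion}\label{sec:discussion}

Contact rates alone do not determine the decay ratio of the A-SIS and A-SIYS epidemics. Under Assumption \ref{ass}, the bound of Hota and Gupta, capped at $1$, is asymptotically exact when all activations are much smaller than $\sqrt n$. For larger activations that satisfy the separation condition of Corollary \ref{cor:limit}, it must be replaced by $r(n)$, the largest spectral radius among truncations whose two cutoffs have product at most $n$.

Several questions remain. When some $m_i$ or $m_im_j$ is of order $n$, Theorem \ref{thm:main} still bounds $\alpha$ from both sides, but it need not identify the limit. Our constants are not optimized, so the results do not give numerical predictions for small networks or the exact coefficient of $n/m^2$ in $\log\bar\tau$. Contact rates with unbounded mean square are not covered. Finally, the resource allocation problems of \cite{ogura} could be posed with $r(n)$ as the objective. By \eqref{eq:max}, a planner facing large activations would have to balance the two directions of transmission.

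\end{document}
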